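# Error Bounds for Approximating Markov Chains from a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johndrow, Mattingly, Mukherjee and Dunson bounded the total variation and mean squared errors of ergodic averages when a Markov kernel satisfying a Doeblin condition is replaced by a uniform approximation. We derive all four of their bounds from one inequality, which describes a single step of the approximating kernel acting on a signed measure. At total mass one it controls the bias, and at total mass zero it controls the covariances. The argument uses no coupling, martingale, spectral theory or perturbation expansion. It retains the original constants, covers every initial distribution, and allows the kernel to change from step to step.

## 1 Introduction

Bayesian computation is largely the evaluation of expectations $\Pi f$ under a posterior distribution $\Pi$. Markov chain Monte Carlo simulates a chain $\theta_0,\theta_1,\dots$ whose kernel $\mathcal P$ preserves $\Pi$, and reports

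$$
\hat\Pi^t f=\frac1t\sum_{k=0}^{t-1}f(\theta_k). \tag{1}
$$

When $\mathcal P$ is expensive, a nearby kernel $\mathcal P_\epsilon$ is often run instead. The main theorem of Johndrow et al. [2016, Theorem 2.3] bounds the error of (1) for both kernels. We give a short, self-contained proof of that theorem.

The original proof rests on five preparatory results, followed by separate calculations for the two chains. Its covariance estimate passes through a bound on maximal correlation that can fail without reversibility (see Section 3). The shortest earlier treatment we know is the revised version, Johndrow et al. [2017, Section 2]. That argument quotes the convergence theorem for Doeblin chains, transfers the Doeblin condition to $\mathcal P_\epsilon$, compares the invariant measures, and expands $\mathcal P_\epsilon^k-\mathcal P^k$ as a telescoping sum. It then bounds covariances twice, for stationary and nonstationary starts. It obtains the sharp total variation bound (7) below, but its variance term is twice the original one.

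Other approaches lose more or assume more. Johndrow and Mattingly [2017] use couplings and martingales, and their mean squared error bound for the exact chain has order $1/(\alpha^2t)$ rather than $1/(\alpha t)$, where $\alpha$ is the Doeblin constant. Negrea and Rosenthal [2017] develop an $L_2$ analogue for reversible $\mathcal P$.

Our ingredients are classical. Contraction of measures of mass zero, and its use to control dependence, go back to Dobrushin [1956]; see also Sethuraman and Varadhan [2005]. The bias estimate is of the kind given by Mitrophanov [2005], and its recursive form appears in Rudolf et al. [2024, Theorem 19.2.1]. Splitting $\mathcal P_\epsilon$ as $\mathcal P+(\mathcal P_\epsilon-\mathcal P)$ is standard, and Negrea and Rosenthal apply it to measures of mass zero in $L_2$. We follow Johndrow et al. [2016] in the final bias–variance decomposition.

What differs here is that a single estimate replaces all the preparatory steps. We regard a covariance as a signed measure transported by the chain, so that covariances and marginal laws obey the same one-step inequality. No convergence theorem is quoted and no stationary case is treated first. The exact chain is the case $\epsilon=0$, and no factor of two is lost.

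## 2 Mixing and Estimation Error

This section states the assumptions and the bounds. The whole proof is in Appendix A. Appendices B and C prove two supplementary remarks.

### 2.1 Exact and approximating kernels

Let $\mathcal P$ be a Markov kernel on a measurable space $\Theta$, with invariant probability measure $\Pi$. All functions are real and measurable. For a finite signed measure $\sigma$ and a bounded function $f$, write $\sigma f=\int f\,d\sigma$ and

$$
\|\sigma\|_1=\sup_{|g|\le1}|\sigma g|,\qquad \|\sigma\|_{TV}=\tfrac12\|\sigma\|_1,\qquad \|f\|_*=\inf_{c\in\mathbb R}\|f-c\|_\infty=\tfrac12(\sup f-\inf f).
$$

**Assumption 2.1** (Doeblin condition). For some $0<\alpha<1$ and all $\theta,\theta'\in\Theta$,

$$
\|\mathcal P(\theta,\cdot)-\mathcal P(\theta',\cdot)\|_{TV}\le1-\alpha .
$$

Fix $0\le\epsilon<\alpha/2$ and put $\alpha_\epsilon=\alpha-2\epsilon$.

**Assumption 2.2** (Accuracy of the approximation). The Markov kernel $\mathcal P_\epsilon$ satisfies, for all $\theta\in\Theta$,

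$$
\|\mathcal P_\epsilon(\theta,\cdot)-\mathcal P(\theta,\cdot)\|_{TV}\le\epsilon .
$$

These are the assumptions of Johndrow et al. [2016], relaxed to allow equality and $\epsilon=0$.

### 2.2 Main results

For integers $t\ge1$ and $0<a<1$, define

$$
A(t,a)=\frac{1-(1-a)^t}{at},\qquad
S(t,a)=\frac2{at}+\frac2{at^2}+\frac{2(1-a)^{t+1}}{a^2t^2}-\frac1t-\frac2{a^2t^2}.
$$

These are the geometric averages

$$
A(t,a)=\frac1t\sum_{k=0}^{t-1}(1-a)^k,\qquad S(t,a)=\frac1{t^2}\sum_{j,k=0}^{t-1}(1-a)^{|j-k|}. \tag{2}
$$

To check the second identity, multiply by $t^2$. Both sides then vanish at $t=0$ and increase by $(2-a-2(1-a)^{t+1})/a$ from $t$ to $t+1$.

Let $\hat\Pi^tf$ and $\hat\Pi^t_\epsilon f$ denote the average (1) under $\mathcal P$ and $\mathcal P_\epsilon$, respectively.

**Theorem 2.3** (Johndrow et al. [2016]). *Under Assumptions 2.1 and 2.2, $\mathcal P_\epsilon$ has a unique invariant probability measure $\Pi_\epsilon$. Start both chains from any probability measure $\nu$, and set*

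$$
r=A(t,\alpha)\|\Pi-\nu\|_{TV},\qquad r_\epsilon=A(t,\alpha)\|\Pi_\epsilon-\nu\|_{TV}.
$$

*Then for all $t\ge1$ and all bounded $f$,*

$$
\Big\|\Pi-\frac1t\sum_{k=0}^{t-1}\nu\mathcal P^k\Big\|_{TV}\le r, \tag{3}
$$

$$
\Big\|\Pi-\frac1t\sum_{k=0}^{t-1}\nu\mathcal P_\epsilon^k\Big\|_{TV}\le\frac\epsilon\alpha+r_\epsilon, \tag{4}
$$

$$
\mathbb E\big[(\Pi f-\hat\Pi^tf)^2\big]\le\|f\|_*^2\,\big(4r+S(t,\alpha)\big), \tag{5}
$$

$$
\mathbb E\big[(\Pi f-\hat\Pi_\epsilon^tf)^2\big]\le\|f\|_*^2\Big(4r_\epsilon+S(t,\alpha_\epsilon)+\frac{8\epsilon r_\epsilon}{\alpha}+\frac{4\epsilon^2}{\alpha^2}\Big). \tag{6}
$$

These are bounds (8)–(11) of that paper, with some terms in a smaller form. The right sides only grow if $\alpha$ is replaced by $\alpha_\epsilon$, if a term is divided by a power of either constant, or if the factor $\|\Pi_\epsilon-\nu\|_{TV}\le1$ is omitted from the third term of (6).

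The proof gives a stronger statement, which does not involve $\Pi_\epsilon$.

**Theorem 2.4** (Time-varying approximations). *Let $\mathcal P$ satisfy Assumption 2.1. Let $(\theta_k)$ be a Markov chain with $\theta_0\sim\nu$ whose successive kernels $Q_1,Q_2,\dots$ each satisfy Assumption 2.2. Write $\mu_k$ for the law of $\theta_k$. Then for all $t\ge1$ and all bounded $f$,*

$$
\Big\|\Pi-\frac1t\sum_{k=0}^{t-1}\mu_k\Big\|_{TV}\le B:=\frac\epsilon\alpha+A(t,\alpha)\Big(\|\Pi-\nu\|_{TV}-\frac\epsilon\alpha\Big), \tag{7}
$$

$$
\mathbb E\Big[\Big(\Pi f-\frac1t\sum_{k=0}^{t-1}f(\theta_k)\Big)^2\Big]\le\|f\|_*^2\,\big(4B^2+S(t,\alpha_\epsilon)\big). \tag{8}
$$

**Remark 2.1** (Sharpness). For all $\alpha$, $\epsilon$ and $t$, some chain attains (7), and some chain has an ergodic average with variance exactly $\|f\|_*^2S(t,\alpha_\epsilon)$ for a nonconstant $f$.

**Remark 2.2** (Removing the cross term). In the setting of Theorem 2.3, a short additional argument shows that the third term of the original mean squared error bound can be deleted:

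$$
\mathbb E\big[(\Pi f-\hat\Pi_\epsilon^tf)^2\big]\le\|f\|_*^2\Big(4A(t,\alpha_\epsilon)\|\Pi_\epsilon-\nu\|_{TV}+S(t,\alpha_\epsilon)+\frac{4\epsilon^2}{\alpha^2}\Big). \tag{9}
$$

## 3 Discussion

Two choices keep the variance argument short. We center $f(\theta_j)$ at its own mean, so the associated signed measure has mass zero whatever the initial law. We also measure the centered function by its mean absolute value. This is at most $\|f\|_*$, whereas its supremum can be nearly $2\|f\|_*$.

The same constant cannot be reached through maximal correlation. The proof of Corollary B.5 in Johndrow et al. [2016] bounds all lag-$k$ correlations by $(1-\alpha)^k$. Consider, however, the chain on $\{0,1,2\}$ that moves from $\theta$ to $0$ or to $\min(\theta+1,2)$ with equal probabilities. Its rows are within $1/2$ of each other in total variation, so Assumption 2.1 holds strictly with $\alpha=0.45$. Under $\Pi=(\frac12,\frac14,\frac14)$, the indicators of $\{\theta_0=0\}$ and $\{\theta_1=1\}$ have correlation $1/\sqrt3>0.55$. The general one-step bound is $\sqrt{1-\alpha}$ [Sethuraman and Varadhan 2005]. The covariance bound needed for the theorem is nevertheless true, and (14) below proves it directly.

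The results allow the approximation to depend on the time and the current state. They do not cover adaptation to the whole past, because the covariance step uses the Markov property.

## A Proof of Theorems 2.3 and 2.4

### A.1 A preparatory inequality

**Lemma A.1.** *Let $\mathcal P$ satisfy Assumption 2.1 and $Q$ satisfy Assumption 2.2. For every finite signed measure $\sigma$, with total mass $m=\sigma(\Theta)$,*

$$
\|\sigma Q-m\Pi\|_1\le(1-\alpha)\|\sigma-m\Pi\|_1+2\epsilon\|\sigma\|_1. \tag{10}
$$

*Proof.* Let $|g|\le1$. By Assumption 2.1, any two values of $\mathcal Pg$ differ by at most $2(1-\alpha)$, so $|\mathcal Pg-c|\le1-\alpha$ for some constant $c$. By Assumption 2.2, $|Qg-\mathcal Pg|\le2\epsilon$. Since $\Pi\mathcal P=\Pi$ and $\sigma-m\Pi$ has mass zero,

$$
(\sigma Q-m\Pi)g=(\sigma-m\Pi)(\mathcal Pg-c)+\sigma(Qg-\mathcal Pg).
$$

Bound each term and take the supremum over $g$. $\square$

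For probability measures and for measures of mass zero, (10) reads

$$
\|\mu Q-\Pi\|_{TV}\le(1-\alpha)\|\mu-\Pi\|_{TV}+\epsilon\qquad(\mu\text{ a probability measure}), \tag{11}
$$

$$
\|\sigma Q\|_1\le(1-\alpha_\epsilon)\|\sigma\|_1\qquad(\sigma(\Theta)=0). \tag{12}
$$

### A.2 Error bounds for a sequence of kernels

*Proof of Theorem 2.4.* Subtracting $\epsilon/\alpha$ from both sides of (11) and iterating gives

$$
\|\mu_k-\Pi\|_{TV}\le\frac\epsilon\alpha+(1-\alpha)^k\Big(\|\nu-\Pi\|_{TV}-\frac\epsilon\alpha\Big). \tag{13}
$$

Averaging over $k<t$ proves (7).

Bound (8) is trivial for constant $f$. Otherwise shift and scale $f$ so that $|f|\le1=\|f\|_*$. The signed measure $\sigma_j(d\theta)=(f(\theta)-\mu_jf)\,\mu_j(d\theta)$ has mass zero, and

$$
\|\sigma_j\|_1=\mathbb E|f(\theta_j)-\mu_jf|\le\sqrt{\operatorname{var}f(\theta_j)}\le1.
$$

For $j\le k$, the Markov property and $k-j$ applications of (12) give

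$$
\operatorname{cov}\big(f(\theta_j),f(\theta_k)\big)=(\sigma_jQ_{j+1}\cdots Q_k)f\le(1-\alpha_\epsilon)^{k-j}. \tag{14}
$$

By (2), the ergodic average therefore has variance at most $S(t,\alpha_\epsilon)$. By (7), its mean is within $2B$ of $\Pi f$. Adding the variance and the squared bias proves (8). $\square$

### A.3 Error bounds for a fixed kernel

*Proof of Theorem 2.3.* By (12), the map $\mu\mapsto\mu\mathcal P_\epsilon$ is a strict contraction on the probability measures, which are complete in total variation. It therefore has a unique fixed point $\Pi_\epsilon$.

Taking $\mu=\Pi_\epsilon$ and $Q=\mathcal P_\epsilon$ in (11) gives $\|\Pi_\epsilon-\Pi\|_{TV}\le\epsilon/\alpha$. Hence $\|\Pi-\nu\|_{TV}-\epsilon/\alpha\le\|\Pi_\epsilon-\nu\|_{TV}$. Since $0\le r_\epsilon\le1$, it follows that

$$
0\le B\le\frac\epsilon\alpha+r_\epsilon,\qquad B^2\le\frac{\epsilon^2}{\alpha^2}+\frac{2\epsilon r_\epsilon}\alpha+r_\epsilon .
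$$

Thus (7) and (8), with every $Q_k=\mathcal P_\epsilon$, give (4) and (6). The case $\epsilon=0$, $\mathcal P_\epsilon=\mathcal P$ gives (3) and (5). $\square$

## B Proof of Remark 2.1

We use the two-state examples of Johndrow et al. [2016, Appendix C]. Let $\Theta=\{-1,1\}$ and $f(\theta)=\theta$. Let $\mathcal P$ change the sign with probability $\alpha/2$, so that $\Pi$ is uniform.

First let $\mathcal P_\epsilon(\theta,\{1\})=\mathcal P(\theta,\{1\})+\epsilon$. The numbers $p_k=\mu_k(\{1\})-\frac12$ satisfy $p_{k+1}=(1-\alpha)p_k+\epsilon$, so (7) is an equality whenever $p_0\ge0$.

Next let $\mathcal P_\epsilon$ change the sign with probability $\alpha/2-\epsilon$, and take $\nu=\Pi$. Then $\mathcal P_\epsilon f=(1-\alpha_\epsilon)f$ and $\operatorname{var}f(\theta_j)=1$, so (14) is an equality for all $j\le k$. $\square$

## C Proof of Remark 2.2

We may assume $0\le f\le1$ and $\|f\|_*=\frac12$. Put $\rho=1-\alpha_\epsilon$, fix $j\le k$, and set

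$$
s=\rho^{k-j},\qquad g=f-\Pi f,\qquad h=\mathcal P_\epsilon^{k-j}g.
$$

By (12), any two values of $h$ differ by at most $s$. By (13), started from a point mass, and because $\epsilon/\alpha<\frac12$,

$$
|h|\le\frac\epsilon\alpha+s\Big(1-\frac\epsilon\alpha\Big)\le\frac{1+s}2 .
$$

So $h$ takes values in an interval $[-c,d]$ with $c,d\ge0$ and $c+d\le(1+s)/2$. This follows from the first bound if $h$ changes sign, and from the second otherwise. Also $g$ takes values in $[-a,b]$ with $a,b\ge0$ and $a+b=1$. Hence $gh$ takes values in $[-ad-bc,\;ac+bd]$, an interval of length $(a+b)(c+d)\le(1+s)/2$.

By (12), $\|\mu_j-\Pi_\epsilon\|_{TV}\le\rho^j\|\nu-\Pi_\epsilon\|_{TV}$. Therefore

$$
\mathbb E[g(\theta_j)g(\theta_k)]=\mu_j(gh)\le\Pi_\epsilon(gh)+\frac{\rho^j+\rho^k}2\,\|\nu-\Pi_\epsilon\|_{TV}.
$$

Applying (14) to $2f-1$ and the chain started from $\Pi_\epsilon$ gives

$$
\Pi_\epsilon(gh)\le(\Pi_\epsilon g)^2+\frac s4\le\frac{\epsilon^2}{\alpha^2}+\frac{\rho^{k-j}}4 .
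$$

Averaging over all $0\le j,k<t$, using symmetry and (2), proves (9). $\square$
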